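\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\epsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Per}{\operatorname{Per}}

\title{Worst-Case Lower Bounds for Learning\\ Non-Interacting Boson Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove worst-case lower bounds for learning a BosonSampling distribution from standard-basis samples. The model is the original one, in which $n$ single bosons enter a lossless network on $m$ modes. Ignoring computation, $\widetilde O(mn)$ samples suffice for constant error. Assuming the hardness of sparse learning parity with noise, we show that for every $c$ there is a constant $n$ for which no polynomial-time algorithm achieves total variation distance $0.99$ from $m^c$ samples. This holds even if the algorithm may output an arbitrary sampling circuit. We also show unconditionally that, when $m$ is at least a large constant times $n$, a statistical query algorithm with error a small constant times $1/n$ needs $(m/n)^{\Omega(n)}$ queries or tolerance $(m/n)^{-\Omega(n)}$. Up to the constant in the exponent, this is the cost of estimating every output probability separately.
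\end{abstract}

\section{Introduction}

Place $n$ identical particles in $n$ different modes, send them through a network of beamsplitters on $m$ modes, and count the particles in each output mode. The experiment is described by an $m\times n$ matrix $A$ with orthonormal columns. Its amplitudes are determinants if the particles are fermions and permanents if they are bosons. The second case is BosonSampling \cite{AA13}, and we write $\D_A$ for its output distribution.

Aaronson and Grewal \cite{AG23} gave an efficient algorithm that learns a non-interacting fermion \emph{state} by measuring it in several bases. They singled out the problem of learning the \emph{distribution} from standard-basis samples alone, and they ended by asking about bosons. Iosue et al.\ \cite{IWD25} have since shown that boson states are efficiently learnable from heterodyne measurements. This leaves the question of whether $\D_A$ can be learned from the data that the experiment itself produces.

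There is no statistical obstacle. Since $\tv(\D_A,\D_{A'})\le n\|A-A'\|_2$ \cite{Ark15}, hypothesis selection over a net \cite{DL01} learns $\D_A$ to error $\eps$ from $O(mn\log(n/\eps)/\eps^2)$ samples. Our main result is a computational obstacle. It uses the sparse learning parity with noise (LPN) assumption, stated as Assumption~\ref{ass:sparse}.

\begin{theorem}[Main result]\label{thm:main}
Consider learners that must succeed for every $A$, and that may output a matrix, a circuit that evaluates probabilities, or a circuit that generates samples.
\begin{enumerate}
\item[(a)] Under the sparse LPN assumption, for every $c$ there is a constant $n$ such that no polynomial-time algorithm learns $n$-boson, $m$-mode distributions to error $0.99$ from $m^c$ samples. In particular, no $\m{\mathrm{poly}}(m,n)$-time learner achieves error $0.99$.
\item[(b)] Under the sharp form of the assumption, for every even $n\ge 6$ there is an $\eps=\Theta(2^{-n})$ such that no polynomial-time algorithm achieves error $\eps$ from $m^{n/4-\delta}$ samples, for any constant $\delta>0$.
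\end{enumerate}
If the assumption holds against quantum algorithms, the same is true for quantum learners that output quantum circuits.
\end{theorem}

The hard instances have a constant number of bosons, so anyone who knows $A$ can simulate them classically in polynomial time. The difficulty therefore does not come from computing permanents. For learners that output a matrix or an evaluator, a subexponential assumption about ordinary LPN is enough.

\begin{theorem}\label{thm:lpn}
Suppose a $\mathrm{poly}(m,n,1/\eps)$-time algorithm learns every $\D_A$ to error $\eps$ and outputs a matrix or an evaluator. Then LPN in dimension $\ell$, at any constant noise rate below $1/2$, can be solved in time $2^{O(\sqrt\ell)}$.
\end{theorem}

The best bound we know for LPN is $2^{O(\ell/\log \ell)}$ \cite{BKW03}. These two theorems only rule out polynomial time. For statistical query (SQ) algorithms, which access a distribution through approximate expectation values, we prove an exponential bound with no assumption.

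\begin{theorem}\label{thm:sq}
There are constants $c,C>0$ such that the following holds for $n\ge C$ and $m\ge Cn$. An SQ algorithm that learns every $\D_A$ to error $c/n$ must make more than $(m/n)^{cn}$ queries or use tolerance below $(m/n)^{-cn}$. For error $0.99$, the same holds with $cn^{1/3}$ in place of $cn$ in both exponents.
\end{theorem}

There are only $(m/n)^{O(n)}$ possible outcomes, so the first bound is optimal up to the constant $c$.

\subsection{Main Ideas}

We want to hide a long secret in $A$ so that it affects the distribution, but affects none of the low-order correlations. A natural hiding place is a table of signs, one for each of many output modes. A boson detected in one of these modes picks up that mode's sign. The difficulty is that two bosons sometimes land in the same table, and their interference usually reveals the product of their signs.

Our key gadget, which we call a \emph{mask}, removes this leak exactly. It uses two bosons. If both land in the table, in distinct modes with signs $z$ and $z'$, the amplitude is proportional to
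\[
1+izz',
\]
and its modulus does not depend on the signs. If only one lands in the table, the other leaves in the state
\[
|L\rangle+iz|R\rangle ,
\]
where $L$ and $R$ are the two outputs of the gadget. The sign now matters, but only if the rest of the experiment erases which output was taken.

For Theorems~\ref{thm:main} and~\ref{thm:lpn}, we join $k$ masks in a ring. Particle counting shows that the only histories that can interfere are ``every boson went left'' and ``every boson went right''. As a result, the distribution is \emph{exactly} a mixture of a known distribution and a noisy parity of $k$ table entries.

The parity appears with probability $2^{-\Theta(k)}$, so only rings of logarithmic length are useful. For Theorem~\ref{thm:sq}, we replace the ring by a low-density parity-check code built from linear optics. The distance of the code ensures that two interfering histories differ at linearly many masks. An entropy count shows that the outcome does not determine the history. Finally, an inequality for multilinear polynomials turns this uncertainty into interference that is visible in total variation distance.

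\subsection{Related Work}

Kearns et al.\ \cite{KMR94} introduced the model of learning a distribution with an evaluator or a generator, and used noisy parity to prove hardness for evaluators. Hinsche et al.\ \cite{HIN23} applied this argument to Clifford circuits with one $T$ gate. The closest result to ours is due to Nietner \cite{Nie23}, who proved SQ lower bounds and LPN-hardness for fermionic Gaussian states. His construction does not conserve particle number, and his computational bound does not cover generators. We know of no earlier superpolynomial lower bound for learning single-boson-input BosonSampling distributions with a generator or with statistical queries.

Efficient algorithms exist when the learner controls the experiment. One may choose the measurement \cite{IWD25} or the input state \cite{LO12,RBF13}. Recent work also fits Gaussian boson sampling experiments directly to their samples \cite{GBS26}. Our instances rely on exact cancellations, and we make no claim about random networks.

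Several ingredients are borrowed. The mask begins with Hong--Ou--Mandel interference \cite{HOM87}. Rings of independent sources whose interference involves all the sources at once go back to Yurke and Stoler \cite{YS92}; see also \cite{PAT22}. Our code uses the suppression law for Fourier networks \cite{TTM10}, the unique-neighbor argument for expander codes \cite{SS96}, and the fourth moment of the permanent \cite{AA13}. Deriving hardness of learning from the many constraints needed to solve a random constraint satisfaction problem follows \cite{DSS16,DV21}. The Fourier argument for SQ bounds follows \cite{BFJ94,FPV18}. What we add is the mask and the two networks built from it.

\section{Preliminaries}

We write $[M]=\{1,\dots,M\}$ and $\tv$ for total variation distance. Entropies are in bits. Real numbers in the reductions are computed to polynomially many bits, and we ignore the resulting exponentially small errors.

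\subsection{Non-Interacting Bosons}

A configuration is a list $S=(s_1,\dots,s_m)$ of nonnegative integers with sum $n$. Put $S!=\prod_i s_i!$. We use the polynomial description of \cite{AA13}. Assign a variable $x_i$ to mode $i$, and identify a vector $a\in\C^m$ with the linear form $\sum_i a_ix_i$. If $A$ has columns $a_1,\dots,a_n$, then
\[
a_1a_2\cdots a_n=\sum_S c_S\,x^S,
\qquad
\D_A(S)=S!\,|c_S|^2=\frac{|\Per(A_S)|^2}{S!},
\]
where $A_S$ contains $s_i$ copies of row $i$. Thus a network is a list of orthonormal linear forms. Substituting orthonormal forms for the variables preserves orthonormality, so networks can be built in stages. Networks on disjoint sets of variables give a product distribution.

Given $A$, one can evaluate $\D_A$ by Ryser's formula, and sample from it \cite{CC18}, in time $2^n\,\mathrm{poly}(m)$.

\subsection{Problem Setup}

A learner with error $\eps$ receives $m$, $n$, and independent samples from $\D_A$. For every $A$, with probability at least $2/3$, it must describe a distribution $Q$ with $\tv(Q,\D_A)\le\eps$. The description may be an $m\times n$ \emph{matrix} $\hat A$ with $Q=\D_{\hat A}$, an \emph{evaluator} (a circuit computing $S\mapsto Q(S)$), or a \emph{generator} (a circuit sampling $Q$).

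An SQ learner with tolerance $\tau$ receives no samples. It adaptively chooses functions $\phi$ from configurations to $[-1,1]$, and is told each $\E_{\D_A}\phi$ up to an adversarial error of at most $\tau$. We place no limit on its running time or on how it describes $Q$.

Fix a noise rate $\eta\in(0,1/2)$ and put $\rho=1-2\eta$. A \emph{table} is a function $h:[M]\to\{\pm1\}$. An \emph{equation} for tables $h=(h_1,\dots,h_k)$ is a tuple $(j_1,\dots,j_k,b)\in[M]^k\times\{\pm1\}$ drawn with probability
\begin{equation}\label{eq:xor}
\frac{1}{2M^k}\Bigl(1+\rho\, b\prod_{l=1}^k h_l(j_l)\Bigr).
\end{equation}
That is, $b$ is the product of $k$ random table entries, flipped with probability $\eta$. A \emph{null equation} is a uniformly random tuple.

\begin{assumption}[Sparse LPN; see \cite{Fei02,Ale03,FPV18}]\label{ass:sparse}
There is a constant $\eta\in(0,1/2)$ with the following property. For every $c$ there is a constant $k\ge3$ such that no $\mathrm{poly}(M)$-time algorithm distinguishes $M^c$ equations for uniformly random tables from $M^c$ null equations with advantage $1/2$ for all large $M$. The \emph{sharp form} says that this holds for every $k\ge3$ and every $c<k/2$.
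\end{assumption}

The assumption is usually stated with each equation involving a random $k$-subset of a single set of variables. That version implies ours. Split the variables into $k$ equal parts, and keep the constant fraction of equations that meet every part.

The next lemma turns a good hypothesis into a test.

\begin{lemma}\label{lem:test}
Let $P,P_0,Q$ be distributions, and let $\Delta=\tv(P,P_0)$.
\begin{enumerate}
\item[(i)] If $\tv(P,Q)\le\Delta/3$, then $H=\{Q>P_0\}$ satisfies $P(H)-P_0(H)\ge\Delta/3$.
\item[(ii)] If $\Delta\ge1-10^{-6}$ and $\tv(P,Q)\le0.995$, then $H=\{Q>1000P_0\}$ satisfies $P(H)-P_0(H)\ge0.003$.
\item[(iii)] If $B\ge 28/\Delta^2$ pairs of distributions are each at distance at least $\Delta$, their products are at distance at least $1-10^{-6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we have $Q(H)-P_0(H)=\tv(Q,P_0)\ge2\Delta/3$ and $P(H)\ge Q(H)-\Delta/3$.

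For (ii), we have $\sum_S\min(P,Q)\ge0.005$. The terms outside $H$ contribute at most $1000\sum_S\min(P,P_0)\le0.001$. So $P(H)\ge0.004$, while $P_0(H)\le0.001$.

For (iii), the affinity $\sum_S\sqrt{PP_0}$ is multiplicative under products and lies between $1-\Delta$ and $\sqrt{1-\Delta^2}$. The products are therefore at distance at least $1-e^{-B\Delta^2/2}\ge 1-e^{-14}$.
\end{proof}

\section{Reduction from Noisy Parity}\label{sec:reduction}

\subsection{The Mask}

Given a table $h$, introduce $2M$ \emph{table modes} $y_a$, indexed by $a=(j,\sigma)\in[M]\times\{\pm1\}$. Give mode $a$ the sign $z(a)=\sigma h(j)$. Exactly half of the signs are positive, so the forms
\[
U=\frac1{\sqrt{2M}}\sum_a y_a,\qquad V=\frac1{\sqrt{2M}}\sum_a z(a)\,y_a
\]
are orthonormal. Let $L,R$ be orthonormal forms in other variables. The \emph{mask} with table $h$ and outputs $L,R$ consists of the two orthonormal columns
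\[
\tfrac12\bigl((L+U)\pm e^{-i\pi/4}(R+V)\bigr).
\]
Their product is $\frac14\bigl((L+U)^2+i(R+V)^2\bigr)$, which equals
\begin{equation}\label{eq:mask}
\frac{L^2+iR^2}{4}
+\sum_a\frac{L+iz(a)R}{2\sqrt{2M}}\,y_a
+\sum_{\{a,a'\}:\,a\ne a'}\frac{1+iz(a)z(a')}{4M}\,y_ay_{a'}
+\sum_a\frac{1+i}{8M}\,y_a^2 .
\end{equation}
We can read off everything we need from this expression.

\begin{lemma}\label{lem:mask}
Fix a monomial of degree $t\in\{0,1,2\}$ in the table modes. In \eqref{eq:mask}, it multiplies only the terms $L^{2-t-r}R^r$ with $r\in\{0,2-t\}$. The modulus of each coefficient is independent of $h$. For the monomial $y_a$, the coefficient is $(iz(a))^r/(2\sqrt{2M})$.
\end{lemma}

\subsection{A Ring of Masks}

Let $k\ge2$. For $l\in\Z_k$, introduce a pair of modes $p_l,q_l$. Choose $\varphi$ with $\cos\varphi=\rho$, and unit complex numbers $\omega_l$ with $\prod_l(i\omega_l)=e^{i\varphi}$. The $l$th mask has table $h_l$, its own table modes, and outputs
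\[
L_l=\frac{p_l+q_l}{\sqrt2},\qquad R_l=\omega_l\,\frac{p_{l+1}-q_{l+1}}{\sqrt2}.
\]
These $2k$ outputs are orthonormal. We obtain a network with $2k$ bosons and $k(2M+2)$ modes, and we call its distribution $\D_h$.

A configuration is \emph{good} if it has exactly one boson in each table and exactly one in each pair $\{p_l,q_l\}$. It is described by the occupied table modes $(j_l,\sigma_l)$ and by signs $\kappa_l$, where $\kappa_l=1$ if $p_l$ is occupied and $\kappa_l=-1$ otherwise. There are $(4M)^k$ good configurations. Put $\gamma=2\cdot4^{-k}$.

\begin{lemma}\label{lem:ring}
If $S$ is not good, then $\D_h(S)$ does not depend on $h$. If $S$ is good, then
\[
\D_h(S)=\frac{\gamma}{(4M)^k}\Bigl(1+\rho\prod_l\kappa_l\sigma_lh_l(j_l)\Bigr).
\]
\end{lemma}

\begin{proof}
Suppose $S$ has $t_l$ bosons in table $l$. We may assume $t_l\le2$. By Lemma~\ref{lem:mask}, the coefficient of $x^S$ is a sum over choices $r_l\in\{0,2-t_l\}$, where the choice $r$ contributes through $\prod_l L_l^{2-t_l-r_l}R_l^{r_l}$. This product has degree $2-t_l-r_l+r_{l-1}$ in the pair $p_l,q_l$. So $S$ determines every difference $r_{l-1}-r_l$, and two contributing choices must differ by a constant.

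If at most one choice contributes, the modulus of the coefficient is independent of $h$. If two contribute, they are $r\equiv0$ and $r\equiv2-t$, and all the $t_l$ equal the same $t\in\{0,1\}$. When $t=0$, the tables do not appear. When $t=1$, the configuration is good, and its coefficient is
\[
(8M)^{-k/2}\,2^{-k/2}\Bigl(1+e^{i\varphi}\prod_l\kappa_l\sigma_lh_l(j_l)\Bigr).
\]
Since $S!=1$, taking the squared modulus gives the formula.
\end{proof}

Let $\D_0$ agree with $\D_h$ on configurations that are not good, and give each good configuration probability $\gamma/(4M)^k$. Then $\D_0$ is a known distribution, and
\begin{equation}\label{eq:gap}
\tv(\D_h,\D_0)=\gamma\rho/2=\rho\,4^{-k}\qquad\text{for every }h.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Turning an equation into a boson sample}

\smallskip
\textbf{Input:} an equation $(j_1,\dots,j_k,b)$.\qquad \textbf{Output:} a configuration.
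\begin{enumerate}
\item Sample $S$ from the ring in which every table entry is $1$.
\item If $S$ is not good, return $S$.
\item Otherwise, choose signs $\sigma_l,\kappa_l$ uniformly subject to $\prod_l\sigma_l\kappa_l=b$. Return the good configuration described by $(j_l,\sigma_l,\kappa_l)_l$.
\end{enumerate}
\end{minipage}}
\end{center}

Algorithm 1 takes time $4^k\,\mathrm{poly}(k,M)$ and reaches step 3 with probability $\gamma$. By \eqref{eq:xor} and Lemma~\ref{lem:ring}, it maps an equation for $h$ to an exact sample of $\D_h$. It maps a null equation to an exact sample of $\D_0$.

\subsection{Completing the Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), take the $k$ that Assumption~\ref{ass:sparse} provides for the exponent $c+1$. Use $B=\lceil28\cdot16^k/\rho^2\rceil$ disjoint copies of the ring. Then $n=2kB$ is a constant and $m=O(M)$. Put $P=\D_h^{\otimes B}$ and $P_0=\D_0^{\otimes B}$. By \eqref{eq:gap} and Lemma~\ref{lem:test}(iii), $\tv(P,P_0)\ge1-10^{-6}$.

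Given a learner, we build a distinguisher as follows.
\begin{enumerate}
\item Use Algorithm 1 to turn $Bm^c$ equations into $m^c$ samples, and run the learner. Reject if it exceeds its time bound.
\item List all the probabilities of its hypothesis, and reject if they do not form a distribution. There are at most $m^n$ configurations, so this takes polynomial time. For a generator, use the empirical distribution of $O(m^n)$ runs, which is within distance $0.005$ with probability $0.99$. Call the result $Q$.
\item Let $H=\{Q>1000P_0\}$ and compute $P_0(H)$. Convert a large constant number of fresh equations into samples. Accept if the fraction that lands in $H$ exceeds $P_0(H)+0.0015$.
\end{enumerate}
On null equations, the fresh samples follow $P_0$ and are independent of $H$. So we accept with probability at most $0.01$, whatever the learner does. On equations for $h$, Lemma~\ref{lem:test}(ii) shows that we accept with probability at least $2/3-0.02$. Only $O(M^c)\le M^{c+1}$ equations are used, because running the hypothesis consumes none. This contradicts the assumption.

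A $\mathrm{poly}(m,n)$-time learner reads at most $m^c$ samples for some $c$ that is independent of $n$. So no such learner exists.

For (b), use one ring with $k=n/2$, and put $\Delta=\rho2^{-n}$ and $\eps=\Delta/8$. Tabulate the hypothesis to within $\Delta/8$. Take $H=\{Q>\D_0\}$ and acceptance threshold $\D_0(H)+\Delta/6$. By Lemma~\ref{lem:test}(i), this is a distinguisher that uses $O(M^{k/2-\delta}+1)$ equations, contradicting the sharp form.

If the learner or its hypothesis is quantum, the same procedure is a quantum distinguisher.
\end{proof}

Part (a) also holds if each boson survives independently with a fixed probability $\lambda>0$. The distinguisher applies the loss itself. The distance \eqref{eq:gap} remains at least $\lambda^{2k}\rho4^{-k}$, so it suffices to increase $B$.

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
An LPN sample consists of a uniform $j\in\F_2^\ell$ and a noisy copy of $\chi(j)=(-1)^{\langle\alpha,j\rangle}$. The goal is to find $\alpha$. Pad so that $\ell=k^2$, put $M=2^k$, and split $j$ and $\alpha$ into $k$ blocks of length $k$. LPN samples are then exactly equations for the tables $h_l(j_l)=(-1)^{\langle\alpha_l,j_l\rangle}$.

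Convert them with Algorithm 1 and run the learner with $\eps=\gamma\rho/16$. Here $n=2k$, and both $m$ and $1/\eps$ are $2^{O(k)}$. Whether the output is a matrix or an evaluator, we can evaluate $Q$ in time $2^{O(k)}$.

For each $j$, let
\[
G_Q(j)=\sum_{\sigma,\kappa}Q(j,\sigma,\kappa)\prod_l\sigma_l\kappa_l ,
\]
a sum over $4^k$ good configurations. Let $g(j)$ be its sign. By Lemma~\ref{lem:ring}, $G_{\D_h}(j)=\gamma\rho\,\chi(j)/M^k$. Each $j$ with $g(j)\ne\chi(j)$ thus contributes at least $\gamma\rho/M^k$ to $\|Q-\D_h\|_1\le2\eps$. So $g$ is wrong on at most $1/8$ of all $j$.

For uniform $j$ and a standard basis vector $e_i$, we then have $g(j)g(j+e_i)=\chi(e_i)$ with probability at least $3/4$. Majority votes recover $\alpha$. The total time is $2^{O(k)}=2^{O(\sqrt\ell)}$.
\end{proof}

\section{An Exponential Lower Bound}\label{sec:sq}

We now prove Theorem~\ref{thm:sq}. The network consists of \emph{cells}, which act as the bits of a code, and \emph{mixers}, which act as its checks. We show first that the tables enter the distribution only through long parities, and then that they change it noticeably.

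\subsection{Cells}

Let $\Gamma$ be the quotient of $\Z_3^6$ by the subgroup generated by $(1,1,1,-1,-1,-1)$, so that $|\Gamma|=243$. Let $\lambda_1,\dots,\lambda_6\in\Gamma$ be the images of the standard basis vectors. The Fourier network over $\Gamma$ has one column for each character $\chi$, and its polynomial is
\[
F=\prod_\chi\Bigl(\frac1{\sqrt{243}}\sum_{g\in\Gamma}\chi(g)x_g\Bigr).
\]
Put $\mu=-(\lambda_1+\lambda_2+\lambda_3)=-(\lambda_4+\lambda_5+\lambda_6)$. The elements $0,\mu,\lambda_1,\dots,\lambda_6$ are distinct.

\begin{lemma}\label{lem:fourier}
Every monomial $x^S$ of $F$ satisfies $\sum_g s_g\,g=0$ in $\Gamma$. The monomials $x_0^{239}x_\mu x_{\lambda_1}x_{\lambda_2}x_{\lambda_3}$ and $x_0^{239}x_\mu x_{\lambda_4}x_{\lambda_5}x_{\lambda_6}$ have equal nonzero coefficients.
\end{lemma}

\begin{proof}
For any character $\chi'$, the substitution $x_g\mapsto\chi'(g)x_g$ permutes the factors of $F$. It multiplies $x^S$ by $\chi'(\sum_g s_gg)$. This proves the first claim.

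For the second, drop the normalization, set $x_0=1$, and expand $\ln F$ as a power series. For nonempty $T\subseteq\Gamma\setminus\{0\}$, the coefficient of $\prod_{g\in T}x_g$ is $243\,(-1)^{|T|-1}(|T|-1)!$ if $T$ sums to zero, and is zero otherwise. The set $\{\mu,\lambda_1,\lambda_2,\lambda_3\}$ sums to zero, and none of its nonempty proper subsets does. After exponentiating, its monomial therefore has coefficient $-6\cdot243$. The same holds for $\{\mu,\lambda_4,\lambda_5,\lambda_6\}$.
\end{proof}

A cell has six \emph{ports} $w_1,\dots,w_6$ and seven pairs of modes $p_i,q_i$ for $0\le i\le6$. Put $X_i=(p_i+q_i)/\sqrt2$ and $X_i'=(p_i-q_i)/\sqrt2$. The cell has the following $251$ orthonormal columns:
\begin{itemize}
\item the $243$ columns of $F$, with $x_{\lambda_1}$ replaced by $X_0$, and $x_{\lambda_i}$ replaced by $X_i$ for $2\le i\le6$;
\item a mask with table $h$ and outputs $L=X_0'$ and $R=X_1$;
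\item the six columns $(X_i'+w_i)/\sqrt2$ for $1\le i\le6$.
\end{itemize}
A \emph{reading} $o$ is a list of occupation numbers for all modes of the cell except the ports. Each port holds at most one boson, so the ports have a \emph{pattern} $u\in\{0,1\}^6$. We call $u$ \emph{possible} for $o$ if the configuration $(o,u)$ has nonzero amplitude. We call $o$ \emph{open} if more than one pattern is possible.

\begin{lemma}\label{lem:cell}
The probability of $(o,u)$ does not depend on $h$. Moreover:
\begin{enumerate}
\item[(i)] If $o$ is open, its possible patterns are $111000$ and $000111$, and it has exactly one boson in the table. If that boson is in mode $a$, the amplitude of $(o,u)$ is $z(a)^{u_1}$ times a number independent of $h$ and $a$.
\item[(ii)] The conditional entropy of $u$ given $o$ is at least an absolute constant $c_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $o$ has $t$ bosons in the table and $d_i$ bosons in the pair $p_i,q_i$. Consider a term of the expansion that contributes to $(o,u)$. Let $r$ be its exponent of $R$, and let $e_i$ be its exponent of $x_{\lambda_i}$ in $F$. Counting degrees in each pair gives
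\[
r=d_1-1+u_1,\qquad e_1=d_0-(2-t-r),\qquad e_i=d_i-1+u_i\quad(2\le i\le6).
\]
So only one monomial of $F$ and one term of \eqref{eq:mask} contribute. By Lemma~\ref{lem:mask}, the probability does not depend on $h$.

Suppose $u\ne u'$ are both possible. Their exponents satisfy $e-e'=u-u'$, and $o$ fixes all other exponents in $F$. Lemma~\ref{lem:fourier} gives $\sum_i(u_i-u_i')\lambda_i=0$. The entries of $u-u'$ lie in $\{0,\pm1\}$, so $u-u'=\pm(1,1,1,-1,-1,-1)$. The two values of $r$ then differ by one. This forces $t=1$ and $r=u_1$, and Lemma~\ref{lem:mask} gives (i).

For (ii), consider the readings with $239$ bosons in $x_0$, one in $x_\mu$, one in each of $p_0,\dots,p_6$, and one in any table mode. By Lemmas~\ref{lem:fourier} and~\ref{lem:mask}, both patterns have amplitudes of the same modulus, which is a positive absolute constant divided by $\sqrt{2M}$. These $2M$ readings have constant total probability, and each leaves one uniform bit in $u$.
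\end{proof}

\subsection{Mixers}

A \emph{mixer} on a set $W$ of ports has one output mode $x_g$ for each vector $g\in\{1,e^{2\pi i/3},e^{4\pi i/3}\}^W$. It replaces the ports by the orthonormal forms
\[
w\ \longmapsto\ 3^{-|W|/2}\sum_g g_w\,x_g .
\]
Its output reveals how many of the ports were occupied. The next lemma says that it reveals little else.

\begin{lemma}\label{lem:mixer}
There is a distribution $\nu_W$ such that, for every input pattern $u\in\{0,1\}^W$, the output distribution of the mixer has relative entropy at most $2\log(|W|+1)$ with respect to $\nu_W$.
\end{lemma}

\begin{proof}
To sample $\nu_W$, choose $d$ uniformly from $\{0,\dots,|W|\}$ and place $d$ bosons in independent uniform output modes.

Let $u$ have weight $d$, and list the output bosons in a random order. Relative to a uniform list $(g^1,\dots,g^d)$, this list has density $|\Per G|^2/d!$. Here $G$ is the $d\times d$ matrix of entries $g^i_w$ with $u_w=1$. Under the uniform measure, these entries are independent uniform cube roots of unity.

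The moment $\E|\Per G|^4$ counts quadruples of permutation matrices with $\Pi_1+\Pi_2=\Pi_3+\Pi_4$. Given $\Pi_1$ and $\Pi_2$, there are at most two choices for each cycle of $\Pi_1^{-1}\Pi_2$. Since $\sum_\pi2^{\mathrm{cycles}(\pi)}=(d+1)!$, the moment is at most $d!\,(d+1)!$.

So the density has second moment at most $d+1$. By Jensen's inequality, the relative entropy given $d$ is at most $\log(d+1)$. The choice of $d$ adds $\log(|W|+1)$.
\end{proof}

Take $N$ cells, with $N$ large. Fix a constant $\beta>0$ with $2\beta\log(1+6/\beta)\le c_0/2$, and let $J=\lfloor\beta N\rfloor$.

\begin{lemma}\label{lem:expander}
For some constant $\delta>0$ and all large $N$, the $6N$ ports can be divided among $J$ mixers so that the following hold. The mixers have $O(N)$ output modes in total. For every nonempty set $T$ of fewer than $\delta N$ cells, some mixer contains exactly one port of a cell in $T$.
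\end{lemma}

\begin{proof}
Assign the ports to mixers independently and uniformly. The expected number of output modes is $J(1+2/J)^{6N}=O(N)$, and with probability at least $1/2$ there are at most twice that many.

If a set of $t$ cells violates the second property, its $6t$ ports lie in at most $3t$ mixers. The probability that this happens for some set of size $t$ is at most
\[
\binom Nt\binom J{3t}\Bigl(\frac{3t}{J}\Bigr)^{6t}\le\Bigl(\frac{27e^4Nt^2}{J^3}\Bigr)^t .
\]
For small enough $\delta$, this is at most $4^{-t}$ whenever $t<\delta N$. The sum over $t$ is at most $1/3$.
\end{proof}

Fix such a division. Give cell $c$ a table $h_c$, multiply its first port by a phase $e^{i\theta_c}$, and apply the mixers. Call the resulting distribution $\D_{h,\theta}$. It has $251N$ bosons and $2MN+O(N)$ modes.

An outcome $S$ consists of a reading for each cell and an output for each mixer. Let $O$ be the set of cells whose readings are open. For $c\in O$, let $(j_c,\sigma_c)$ be the occupied table mode and put $z_c=\sigma_ch_c(j_c)$. By Lemma~\ref{lem:cell}, the possible port patterns are indexed by $v\in\{0,1\}^O$, where $v_c$ is the occupation of the first port of cell $c$. The tables and phases of cells outside $O$ affect only the overall phase. Hence
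\begin{equation}\label{eq:amp}
\D_{h,\theta}(S)=\bigl|f_S\bigl((z_ce^{i\theta_c})_{c\in O}\bigr)\bigr|^2,
\qquad
f_S(\zeta)=\sum_{v\in\{0,1\}^O}\psi_S(v)\prod_{c\in O}\zeta_c^{v_c}.
\end{equation}
The coefficient $\psi_S(v)$ is a product of cell amplitudes and mixer amplitudes. It does not depend on $h$, on $\theta$, or on the modes $(j_c,\sigma_c)_{c\in O}$.

Let $\D_{0,\theta}$ be the average of $\D_{h,\theta}$ over independent random sign changes $h_c\mapsto\pm h_c$. By \eqref{eq:amp}, this distribution does not depend on $h$. Let $Y$ denote all the information in $S$ other than $(j_c,\sigma_c)_{c\in O}$. Under $\D_{0,\theta}$, these modes are uniform and independent given $Y$.

\begin{lemma}\label{lem:long}
There are numbers $a_Y(T)\in[-1,1]$, independent of $h$, such that
\[
\D_{h,\theta}(S)=\D_{0,\theta}(S)\Bigl(1+\sum_{T\subseteq O,\ |T|\ge\delta N}a_Y(T)\prod_{c\in T}\sigma_ch_c(j_c)\Bigr).
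\]
\end{lemma}

\begin{proof}
Expand \eqref{eq:amp} as a multilinear polynomial in $z\in\{\pm1\}^O$. It is nonnegative and has mean $\D_{0,\theta}(S)$, so every coefficient is at most this mean in absolute value.

If $\prod_{c\in T}z_c$ has a nonzero coefficient, then $\psi_S(v)\psi_S(v')\ne0$ for some $v,v'$ that differ exactly on $T$. The two port patterns differ at all six ports of each cell in $T$, and nowhere else. Both patterns must give each mixer the number of bosons that $S$ records there. So no mixer contains exactly one of these ports. By Lemma~\ref{lem:expander}, either $T$ is empty or $|T|\ge\delta N$.
\end{proof}

In particular, the marginal on any set of fewer than $\delta N$ modes is independent of the tables. Each $T$ in the sum contains a cell whose table is unobserved, and averaging over its $\sigma_c$ removes that term.

\subsection{The Interference Is Visible}

It remains possible that the sum in Lemma~\ref{lem:long} is negligible. The following inequality lets us rule this out. Let $f$ be a multilinear polynomial in independent variables $\zeta_c$ that are uniform on the unit circle. Write $f=f_{c,0}+\zeta_cf_{c,1}$, where neither part involves $\zeta_c$, and put $I_c(f)=\E|f_{c,0}f_{c,1}|$.

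\begin{lemma}\label{lem:flat}
For every $c$,
\[
\min\bigl(\E|f_{c,0}|^2,\ \E|f_{c,1}|^2\bigr)\le4\sum_dI_d(f).
\]
\end{lemma}

\begin{proof}
Put $g_0=|f_{c,0}|^2$ and $g_1=|f_{c,1}|^2$. For $d\ne c$, write
\[
f=(a+a'\zeta_c)+(b+b'\zeta_c)\zeta_d,
\]
where $a,a',b,b'$ involve neither variable. As a polynomial in $\zeta_c$, the product $f_{d,0}f_{d,1}$ has constant coefficient $ab$ and quadratic coefficient $a'b'$. A Fourier coefficient is bounded by the $L^1$ norm, so both $\E|ab|$ and $\E|a'b'|$ are at most $I_d(f)$.

Let $\E_d$ denote averaging over $\zeta_d$. Then $g_0-\E_dg_0=2\,\mathrm{Re}(\bar ab\zeta_d)$, which has $L^1$ norm at most $2I_d(f)$. The same bound holds for $g_1$. Averaging is an $L^1$ contraction, so averaging the variables one at a time gives
\[
\E|g_i-\E g_i|\le2\sum_{d\ne c}I_d(f)\qquad(i=0,1).
\]
Finally, take expectations in the pointwise inequality
\[
\min(\E g_0,\E g_1)\le\sqrt{g_0g_1}+|g_0-\E g_0|+|g_1-\E g_1|.\qedhere
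\]
\end{proof}

\begin{lemma}\label{lem:visible}
There are an absolute constant $c_1>0$ and phases $\theta$ such that $\tv(\D_{h,\theta},\D_{0,\theta})\ge c_1/(8N)$ for every $h$.
\end{lemma}

\begin{proof}
Consider the experiment in which the ports are measured before they enter the mixers. It produces $(S,v)$ with probability $|\psi_S(v)|^2$. Set $v_c=0$ for $c\notin O$.

The cells are independent. By Lemma~\ref{lem:cell}(ii), the entropy of $v$ given the readings is at least $c_0N$. Given the port pattern, the mixer outputs are independent of one another and of the readings. Mutual information is at most the average relative entropy to any fixed distribution. So by Lemma~\ref{lem:mixer} and concavity, revealing the mixer outputs lowers the entropy by at most
\[
\sum_W2\log(|W|+1)\le2J\log(1+6N/J)\le c_0N/2 .
\]
Some bit $v_c$ therefore has entropy at least $c_0/2$ given $S$. By Fano's inequality, every rule for guessing $v_c$ from $S$ fails with probability at least a constant $c_1>0$. By Parseval's identity and Lemma~\ref{lem:flat},
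\begin{equation}\label{eq:fano}
c_1\le\sum_S\min\bigl(\E|(f_S)_{c,0}|^2,\ \E|(f_S)_{c,1}|^2\bigr)\le4\sum_d\sum_SI_d(f_S).
\end{equation}

Now let $\Delta(\theta)=\tv(\D_{h,\theta},\D_{0,\theta})$. This does not depend on $h$, since changing $h$ only relabels the signs $\sigma_c$ in \eqref{eq:amp}. Let $h^d$ be obtained from $h$ by negating table $d$. In \eqref{eq:amp} this negates $\zeta_d$, and so changes $|f|^2$ by $4\,\mathrm{Re}(\overline{f_{d,0}}f_{d,1}\zeta_d)$ in absolute value. For uniform $\theta$, we get
\[
2\,\E_\theta\Delta(\theta)\ \ge\ \E_\theta\,\tv(\D_{h,\theta},\D_{h^d,\theta})\ =\ \frac4\pi\sum_SI_d(f_S).
\]
Summing over the $N$ cells and using \eqref{eq:fano} gives $\E_\theta\Delta(\theta)\ge c_1/(8N)$.
\end{proof}

\subsection{Completing the Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Put $\Delta=c_1/(8N)$. We use $B$ disjoint copies of the network, with independent tables. For error $c/n$, take $B=1$. For error $0.99$, take $B=\lceil28/\Delta^2\rceil=\Theta(N^2)$. Let $N$ be the largest integer with $251NB\le n$. Then $N=\Theta(n)$ in the first case and $N=\Theta(n^{1/3})$ in the second.

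Let $M$ be the largest power of two with $M\le m/(4NB)$. Then $M\ge m/n$. If $C$ is large, we also have $M\ge2^{2/\delta}$, and the copies fit into $m$ modes with room to give each leftover boson a mode of its own. Fix $\theta$ as in Lemma~\ref{lem:visible}. Identify $[M]$ with $\F_2^{\log M}$, and take $h_c(j)=(-1)^{\langle\alpha_c,j\rangle}$ with independent uniform $\alpha_c$.

First consider one copy and a fixed query $\phi$. Define
\[
\hat\phi_Y(T,\alpha_T)=\E_{j,\sigma}\Bigl[\phi(Y,j,\sigma)\prod_{c\in T}\sigma_c(-1)^{\langle\alpha_c,j_c\rangle}\Bigr].
\]
Distinct pairs $(T,\alpha_T)$ give distinct characters, so $\sum_{T,\alpha_T}\hat\phi_Y(T,\alpha_T)^2\le1$. By Lemma~\ref{lem:long},
\[
\E_{\D_{h,\theta}}\phi-\E_{\D_{0,\theta}}\phi=\E_Y\sum_{|T|\ge\delta N}a_Y(T)\,\hat\phi_Y(T,\alpha_T).
\]
There are at most $2^N$ sets $T$. By Cauchy--Schwarz, the mean square of this difference over $\alpha$ is at most
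\[
2^N\,\E_Y\sum_{|T|\ge\delta N}M^{-|T|}\sum_{\alpha_T}\hat\phi_Y(T,\alpha_T)^2\ \le\ 2^NM^{-\delta N}\ \le\ \tau^4,
\qquad\text{where }\tau=M^{-\delta N/8}.
\]

Let $P_\alpha$ be the distribution of all $B$ copies, and let $P_0=\D_{0,\theta}^{\otimes B}$. Pass from $P_0$ to $P_\alpha$ one factor at a time. At each step, averaging $\phi$ over the other factors gives a bounded query that is independent of the current factor's tables. So $\E_{P_\alpha}\phi-\E_{P_0}\phi$ has root mean square at most $B\tau^2$, and
\begin{equation}\label{eq:query}
\Pr_\alpha\bigl[\,|\E_{P_\alpha}\phi-\E_{P_0}\phi|>\tau\,\bigr]\le B^2\tau^2 .
\end{equation}

Suppose a learner makes at most $1/\tau$ queries, each of tolerance at least $\tau$. Fix its random choices, and answer every query $\phi$ with $\E_{P_0}\phi$. This produces a list of queries and a hypothesis $Q$ that do not depend on $\alpha$. Form the set $H$ from Lemma~\ref{lem:test}, using part (i) in the first case and part (ii) in the second. Append its indicator to the list.

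By \eqref{eq:query}, all the listed expectations under $P_\alpha$ are within $\tau$ of those under $P_0$, except with probability $(1/\tau+1)B^2\tau^2=o(1)$. In that event our answers were valid for $P_\alpha$, and $P_\alpha(H)-P_0(H)\le\tau$. For large $N$, we have $\tau<\min(\Delta/3,\,0.003)$. Lemmas~\ref{lem:visible} and~\ref{lem:test} then show that $\tv(Q,P_\alpha)$ exceeds $\Delta/3$ in the first case and $0.99$ in the second.

So for some $\alpha$ the learner succeeds with probability $o(1)$. Since $1/\tau\ge(m/n)^{\delta N/8}$, the theorem follows.
\end{proof}

\section{Connections to Non-Interacting Fermions}

The mask has no direct fermionic counterpart. If its two columns are filled with fermions, distinct table modes $a,a'$ are both occupied with probability $1/(4M^2)$ when $z(a)\ne z(a')$, and with probability zero otherwise. Two-mode correlations then reveal the table up to sign. Our results therefore do not settle the question of \cite{AG23} about a fixed number of fermions.

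One idea does carry over to fermionic Gaussian states without a fixed particle number. In the proof of Theorem~\ref{thm:main}, a generator helped because it could be run many more times than the learner had samples. The same observation gives evidence on the generator question that Nietner left open.

\begin{proposition}
Fix $\eta\in(0,1/2)$ and let $\rho=1-2\eta$. Suppose a polynomial-time algorithm learns a generator, to error $\rho/20$, for the standard-basis distribution of every pure fermionic Gaussian state. Then LPN in dimension $\ell$ with noise rate $\eta$ can be solved from $\mathrm{poly}(\ell)$ samples in time $2^{O(\ell/\log\ell)}$.
\end{proposition}

\begin{proof}
We use two known results. First, an LPN sample with its overall parity bit appended follows the standard-basis distribution of a pure Gaussian state on $\ell+2$ modes \cite[Lemma 7]{Nie23}. Second, for any distribution of labeled examples on $\F_2^\ell$, one can find a circuit whose error is within $o(1)$ of the best parity's, using $2^{O(\ell/\log\ell)}$ time and samples \cite{KMV08}.

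Learn a generator from $\mathrm{poly}(\ell)$ samples, and run the second algorithm on the generator's output. The resulting circuit has error at most $\eta+\rho/10+o(1)$ on true LPN samples. A circuit that differs from the hidden parity on a fraction $\xi$ of inputs has error $\eta+\rho\xi$. So $\xi\le1/8$ for large $\ell$, and we finish as in the proof of Theorem~\ref{thm:lpn}.
\end{proof}

With polynomially many samples, the best running time we know for LPN is $2^{O(\ell/\log\log\ell)}$ \cite{Lyu05}.

\section{Open Problems}

\begin{enumerate}
\item \textbf{Exponential hardness for general algorithms.} Our exponential bound applies only to SQ algorithms. Can the network of Section~\ref{sec:sq} be simulated from LPN samples? Its amplitudes may involve many parities at once, whereas the ring involves only one.

\item \textbf{The right exponents.} For constant $n$ and small constant error, the number of samples that a polynomial-time learner needs lies between roughly $m^{n/4}$ (under the sharp assumption) and $O(m^n)$. What is the truth? Can $n^{1/3}$ in Theorem~\ref{thm:sq} be replaced by $n$?

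\item \textbf{Imperfect networks.} The mask survives uniform loss, but it needs an exact phase. Is every boson distribution efficiently learnable after an inverse-polynomial random perturbation of $A$?
\end{enumerate}

\end{document}
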